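# Attracting Tumbling Motions Limit Rotor-Lag Compensation in a Geometric Controller for Omnidirectional Multirotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnidirectional multirotor can offset the lag of its rotors by adding the derivative of the desired moment to the command. Lee et al. combined this compensation with a large-angle attitude error and stated almost global exponential stability under gain conditions that do not involve the rotor time constant $\alpha$. We determine, up to a constant factor, how large $\alpha$ can be for such a guarantee in their unsaturated model. Let $k_R,k_\omega$ be the attitude gains and $\lambda_M$ the largest moment of inertia. Assume $4k_\omega^2\ge\lambda_Mk_R$, and put $\alpha_*=k_\omega^3/(\lambda_Mk_R^2)$. If $\alpha\le4\alpha_*$, almost every solution converges exponentially, for every inertia tensor. If $\alpha\ge C\alpha_*$ and the inertia is spherical, an open set of initial states tumbles forever with an attitude error close to 180 degrees. Here $C$ is an absolute constant that we do not compute. Arbitrarily many such attractors coexist as $\alpha$ grows. The construction is analytic and uses no noise, disturbance, or model error.

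## I. Introduction

Omnidirectional multirotors can hover at any attitude and control position and orientation independently [2]. Their maneuvers involve large rotations and rapid changes of thrust. A controller for these vehicles should therefore tolerate both large attitude errors and rotor lag, which is often described by a first-order thrust model [3].

Large errors have mostly been studied with ideal actuators. Continuous feedback cannot stabilize an attitude globally [4]. The error vector of [5] retains its full magnitude near 180 degrees, at the price of a discontinuity there. It coincides with sign-switched quaternion feedback. For the attitude kinematics, arbitrarily small adversarial noise can hold such feedback near 180 degrees, and hysteresis removes this defect [6]. Recent lower bounds for bidirectional rotors concern a different obstacle, the singularity of the speed-to-thrust map at a reversal [7], [8].

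Lee et al. [1] combined the error vector of [5] with derivative compensation of the rotor lag. Their Proposition 2 and Theorem 1 state exponential stability for every initial attitude error below 180 degrees, with no restriction on the initial rates or on the lag. Their Lyapunov argument applies as long as the error does not reach 180 degrees. When it does, the desired moment jumps and the actual moment cannot follow. Table I summarizes these results.

**Table I. Results on feedback that is discontinuous at 180 degrees.**

| Work | Lag | Treatment of the discontinuity |
|---|---|---|
| [5] | No | Avoided by bounding the initial rate |
| [6] | No | Noise can prevent convergence; hysteresis restores it |
| [1] | Yes | Crossings are not analyzed |
| **This paper** | Yes | Almost global convergence for small lag; noise-free attractors for large lag and spherical inertia |

In this paper, we ask whether the crossings merely delay convergence. We show that they can prevent it on an open set of initial states. The vehicle spins rapidly relative to the reference, its attitude error oscillates across 180 degrees, and the switching produces a mean moment that sustains the spin.

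Our construction is related to the counterexamples of Fitts [9] and their relay versions [10], in which fourth-order loops have hidden periodic attractors. It uses the known principle that weak damping can turn elliptic orbits of a conservative system into sinks [11]. Here the conservative system is an equal-frequency Pais–Uhlenbeck oscillator [12] driven by a relay. The main task is to prove that it has elliptic orbits on which the damping does no net work.

Our contributions are as follows. i) For every inertia tensor, and under a mild damping assumption, we give an explicit lag bound that ensures almost global convergence, crossings included. It covers the experimental parameters of [1]. ii) For spherical inertia and any positive gains, we construct attracting tumbling motions at all sufficiently large lags. This disproves the lag-independent statement of [1], even if a set of measure zero is excluded. iii) We show that the bound in i) is optimal up to an absolute constant.

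## II. Modeling

In this section, we recall the rotational loop of [1], which does not depend on the translational loop. We then write it in variables that are continuous at 180 degrees. As in [1], the body is rigid, the reference is smooth, the time constant $\alpha>0$ is known, and the rotors do not saturate:

$$
\dot{\mathbf R}=\mathbf R[\boldsymbol\omega]^\wedge,\qquad
\mathbf J\dot{\boldsymbol\omega}=-\boldsymbol\omega\times\mathbf J\boldsymbol\omega+\mathbf M,\qquad
\alpha\dot{\mathbf M}=\mathbf M_{cmd}-\mathbf M .
$$

With $\mathbf Q=\mathbf R_d^\top\mathbf R$, the tracking errors are

$$
\mathbf e_R=\frac{[\mathbf Q-\mathbf Q^\top]^\vee}{2\sqrt{1+\operatorname{tr}\mathbf Q}},\qquad
\mathbf e_\omega=\boldsymbol\omega-\mathbf Q^\top\boldsymbol\omega_d,\qquad
\mathbf e_M=\mathbf M-\mathbf M_d .
$$

The error function $\Psi=2-\sqrt{1+\operatorname{tr}\mathbf Q}$ equals 2 exactly at 180 degrees. For $\Psi<2$ and gains $k_R,k_\omega>0$, the controller is

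$$
\begin{aligned}
\mathbf M_d&=-k_R\mathbf e_R-k_\omega\mathbf e_\omega+\boldsymbol\omega\times\mathbf J\boldsymbol\omega
-\mathbf J\big([\boldsymbol\omega]^\wedge\mathbf Q^\top\boldsymbol\omega_d-\mathbf Q^\top\dot{\boldsymbol\omega}_d\big),\\
\mathbf M_{cmd}&=\mathbf M_d+\alpha\dot{\mathbf M}_d .
\end{aligned}\tag{1}
$$

For every reference, it gives

$$
\dot{\mathbf Q}=\mathbf Q[\mathbf e_\omega]^\wedge,\qquad
\mathbf J\dot{\mathbf e}_\omega=-k_R\mathbf e_R-k_\omega\mathbf e_\omega+\mathbf e_M,\qquad
\alpha\dot{\mathbf e}_M=-\mathbf e_M .\tag{2}
$$

Let $(\eta,\mathbf q)\in S^3$ be a continuous quaternion lift of $\mathbf Q$, and let $h=\operatorname{sgn}\eta$. Then $\mathbf e_R=h\mathbf q$ and $\Psi=2-2|\eta|$. The command (1) is locally bounded near $\eta=0$. Hence $\mathbf M$ and $\dot{\mathbf e}_\omega$ are continuous at a crossing, while $\mathbf e_M$ jumps by a vector of length $2k_R$.

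Let $\lambda_M$ be the largest eigenvalue of $\mathbf J$. We measure time in units of $t_0=\sqrt{\lambda_M/k_R}$ and define

$$
\bar{\mathbf J}=\frac{\mathbf J}{\lambda_M},\quad
k=\frac{k_\omega}{\sqrt{\lambda_Mk_R}},\quad
\beta=\frac{t_0}{\alpha},\quad
\gamma=k+\beta,\quad
\kappa=2\gamma\sqrt{k\beta}.\tag{3}
$$

Put $\boldsymbol\Omega=t_0\mathbf e_\omega$, and let $\mathbf a$ be its derivative in the new time. Then $\mathbf e_M/k_R=\bar{\mathbf J}\mathbf a+k\boldsymbol\Omega+h\mathbf q$. With $\boldsymbol\Gamma=k\mathbf I+\beta\bar{\mathbf J}$, the system (2) becomes

$$
\begin{aligned}
\dot\eta&=-\tfrac12\mathbf q\cdot\boldsymbol\Omega,&
\dot{\mathbf q}&=\tfrac12(\eta\boldsymbol\Omega+\mathbf q\times\boldsymbol\Omega),\\
\dot{\boldsymbol\Omega}&=\mathbf a,&
\bar{\mathbf J}\dot{\mathbf a}&=-\boldsymbol\Gamma\mathbf a-k\beta\boldsymbol\Omega-h(\dot{\mathbf q}+\beta\mathbf q).
\end{aligned}\tag{4}
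$$

At each time, $(\mathbf R,\boldsymbol\omega,\mathbf M)\mapsto(\mathbf Q,\boldsymbol\Omega,\mathbf a)$ is a diffeomorphism. Open sets and null sets of initial states therefore correspond.

We call a solution of (4) *regular* if $\dot\eta\ne0$ at every zero of $\eta$. Regular solutions are unique in both time directions and do not depend on the value given to $h$ at $\eta=0$. Since $\dot\eta$ is continuous, the saltation matrix at a crossing has determinant $\dot\eta^+/\dot\eta^-=1$. Liouville's formula for the Jacobian of the flow thus holds along regular solutions.

## III. Stability Analysis

We first prove convergence for fast rotors. We then study an auxiliary relay oscillator, use it to construct attractors for slow rotors, and combine the two results.

### A. Convergence for Fast Rotors

*Proposition 1:* (Almost every solution is regular) For all $k,\beta>0$, almost every initial state of (4) has a regular solution on $[0,\infty)$.

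*Proof:* We use a volume argument of the type found in [13]. Fix a compact set of initial states and a horizon $t_*$. The derivative of $(\boldsymbol\Omega,\mathbf a)$ grows at most linearly in its norm. Up to time $t_*$, the solutions therefore stay in a compact set and have bounded speed.

A regular solution that cannot be continued must approach $\mathcal S=\{\eta=0,\ \mathbf q\cdot\boldsymbol\Omega=0\}$, a submanifold of codimension two. Let $\Delta>0$. At some earlier time $j\Delta\le t_*$, with $j$ an integer, this solution lies in an $O(\Delta)$-neighborhood of $\mathcal S$. Within the compact set, that neighborhood has volume $O(\Delta^2)$.

The vector field has constant divergence $-\operatorname{tr}(\bar{\mathbf J}^{-1}\boldsymbol\Gamma)$. The regular flow is thus injective and locally Lipschitz, with Jacobian bounded below on $[0,t_*]$. Summing over $j$, the exceptional initial states have outer measure $O(\Delta)$. Let $\Delta\to0$, and take a countable union over compact sets and horizons. ∎

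*Proposition 2:* (Almost global convergence) Let $\mathbf J$ be any inertia tensor. If $k\ge\frac12$ and $\kappa>1$, then $(\mathbf e_R,\mathbf e_\omega,\mathbf e_M)$ tends to zero exponentially along every regular solution on $[0,\infty)$. The prefactor may depend on the solution.

*Proof:* Put $\mu=\max\{\beta,\gamma/2\}$, so that $\beta\le\mu<\gamma$. We have

$$
(\gamma-\mu)\mu k\beta>\tfrac1{16}.\tag{5}
$$

Indeed, the left side equals $\kappa^2/16$ if $\beta\le k$, and it equals $k^2\beta^2$ if $\beta>k\ge\frac12$. Consider

$$
\begin{aligned}
\mathcal V_1&=\tfrac12\mathbf a\cdot\bar{\mathbf J}\mathbf a+\tfrac12k\beta\|\boldsymbol\Omega\|^2+\beta h\,\mathbf q\cdot\boldsymbol\Omega,\\
\mathcal V_2&=\boldsymbol\Omega\cdot\bar{\mathbf J}\mathbf a+\tfrac12\boldsymbol\Omega\cdot\boldsymbol\Gamma\boldsymbol\Omega-2\beta|\eta|,
\end{aligned}
$$

and let $\mathcal V=\mathcal V_1+\mu\mathcal V_2$. The part of $\mathcal V$ that is quadratic in $(\boldsymbol\Omega,\mathbf a)$ equals

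$$
\tfrac12(\mathbf a+\mu\boldsymbol\Omega)\cdot\bar{\mathbf J}(\mathbf a+\mu\boldsymbol\Omega)
+\tfrac12\boldsymbol\Omega\cdot\big(k\beta\mathbf I+\mu(\boldsymbol\Gamma-\mu\bar{\mathbf J})\big)\boldsymbol\Omega .
$$

It is positive definite because $\boldsymbol\Gamma-\mu\bar{\mathbf J}\succeq(\gamma-\mu)\mathbf I$. Thus $\mathcal V$ is bounded below and has bounded sublevel sets.

Between crossings, (4) gives

$$
\begin{aligned}
\dot{\mathcal V}_1&=-\mathbf a\cdot\boldsymbol\Gamma\mathbf a-h\,\mathbf a\cdot\dot{\mathbf q}+\tfrac12\beta|\eta|\|\boldsymbol\Omega\|^2,\\
\dot{\mathcal V}_2&=\mathbf a\cdot\bar{\mathbf J}\mathbf a-k\beta\|\boldsymbol\Omega\|^2-\tfrac12|\eta|\|\boldsymbol\Omega\|^2 .
\end{aligned}
$$

Using $\mu\ge\beta$ and $\|\dot{\mathbf q}\|\le\frac12\|\boldsymbol\Omega\|$, we obtain

$$
\dot{\mathcal V}\le-(\gamma-\mu)\|\mathbf a\|^2+\tfrac12\|\mathbf a\|\|\boldsymbol\Omega\|-\mu k\beta\|\boldsymbol\Omega\|^2 .
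$$

This form is negative definite by (5). At a crossing, the term $\beta h\,\mathbf q\cdot\boldsymbol\Omega=-2\beta h\dot\eta$ decreases by $4\beta|\dot\eta|$, and the other terms are continuous. Hence $\boldsymbol\Omega$ and $\mathbf a$ are bounded and square integrable. Their derivatives are bounded, so both tend to zero.

Suppose the quaternion has a limit point with $0<|\eta|<1$, along times $s_j\to\infty$. Integrating the last equation of (4) gives

$$
\bar{\mathbf J}\big(\mathbf a(s_j+1)-\mathbf a(s_j)\big)\to-\beta h\mathbf q\ne0,
$$

a contradiction. By continuity, either $|\eta|\to1$ or $\eta\to0$.

Assume $\eta\to0$. The function $\eta$ is $C^2$, with $\ddot\eta=-\frac14\|\boldsymbol\Omega\|^2\eta-\frac12\mathbf q\cdot\mathbf a$. Between crossings,

$$
h\dddot\eta=\tfrac12\beta\,\mathbf q\cdot\bar{\mathbf J}^{-1}\mathbf q+o(1).
$$

Thus $0<c_1\le h\dddot\eta\le c_2$ at all late times. As $\eta$ is bounded, there are infinitely many crossings $t_j$, and regularity gives $t_j\to\infty$. Write $\Delta_j=t_{j+1}-t_j$ and $v_j=|\dot\eta(t_j)|$.

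On each late arc, $h\ddot\eta$ must start negative, since otherwise $|\eta|$ would not return to zero. Applying this to the next arc shows that $h\ddot\eta$ ends positive. Taylor's formula at $t_{j+1}$, and the error formula of the trapezoidal rule for $\int h\dot\eta=0$, give respectively

$$
v_{j+1}\le\frac{c_2\Delta_j^2}{6},\qquad v_j-v_{j+1}\ge\frac{c_1\Delta_j^2}{6}.
$$

Therefore $v_j\ge(1+c_1/c_2)v_{j+1}$, and $\Delta_j\le\sqrt{6v_j/c_1}$ is summable. This contradicts $t_j\to\infty$.

We conclude that $|\eta|\to1$, so all errors tend to zero. The linearization of (2) at zero is a damped mechanical oscillator driven by the exponentially decaying $\mathbf e_M$. It is Hurwitz, so the convergence is exponential. ∎

### B. Elliptic Orbits of a Relay Oscillator

Section III-C will show that a fast spin near 180 degrees is governed to leading order by

$$
x'=y,\qquad y'=u-x,\qquad u'=w,\qquad w'=\operatorname{sgn}x-u,\tag{6}
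$$

where a prime denotes $d/d\tau$. This system is Hamiltonian, with canonical pairs $(x,w)$ and $(u,y)$ and energy

$$
H=yw+xu-\tfrac12u^2-|x| .
$$

Write $X=(x,y,u,w)$. The system is invariant under $X\mapsto-X$ and is reversed by $(x,y,u,w)\mapsto(x,-y,u,-w)$.

Suppose $X(\tau+T)=-X(\tau)$, and let $\langle\cdot\rangle$ denote the mean over $[0,T]$. Averaging $(xw)'$ and $(yu)'$ gives

$$
\langle yw\rangle=\langle xu-|x|\rangle=\langle xu-u^2\rangle .\tag{7}
$$

Consequently,

$$
\langle|x|\rangle=\langle u^2\rangle,\qquad 2\langle yw\rangle=H+\tfrac12\langle u^2\rangle .\tag{8}
$$

*Proposition 3:* (Elliptic orbits of zero action) For every sufficiently large integer $N$, system (6) has a solution $X_N$, with only simple zeros of $x$, such that:

- (a) $X_N(\tau+T_N)=-X_N(\tau)$ for some $T_N>0$.
- (b) $\langle yw\rangle=0$, and $\langle w^2\rangle=(\frac23+o(1))N^2$ as $N\to\infty$.
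- (c) With $X$ and $-X$ identified, the return map of this closed orbit within its energy level has two nonreal multipliers of modulus one.

*Proof:* We shoot from

$$
X(0)=A\,(\rho/2,\ \phi/2,\ 1,\ 0),\qquad A=2N+s,
$$

where the energy is

$$
H=\tfrac12A^2(\rho-1)-\tfrac12A\rho.\tag{9}
$$

Let $\tau_j$ be the $j$-th positive zero of $x$, and define

$$
(p_j,u_j,w_j)=(-1)^j(y,u,w)(\tau_j),\qquad
A_j^2=u_j^2+w_j^2,\qquad E_j=A_j^2+\tfrac8\pi p_j .
$$

We also set $u_0=A_0=A$ and $w_0=0$. On each arc, $(u-\operatorname{sgn}x)^2+w^2$ is constant, so

$$
A_{j+1}^2-A_j^2=-2(u_j+u_{j+1}).\tag{10}
$$

To control derivatives, we let the parameters range over the complex polydisc

$$
\mathcal P=\{|s|\le1,\ |\rho-\tfrac56|\le\tfrac1{10},\ |\phi|\le\tfrac1{10}\}.
$$

For complex parameters, the relay takes the prescribed value $(-1)^j$ on the arc after $\tau_j$, and the zeros are continued analytically as described below. Equation (10) and conservation of energy remain valid. Where $A_j$ itself is used, it is the root close to $u_j$.

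*Step 1: The first $m$ zeros.* Fix $m$. After division by $A$, the relay term vanishes as $N\to\infty$. The limiting solution has $u/A=\cos\tau$ and $2x/A=x_0$, where

$$
x_0(\tau)=\rho\cos\tau+(\tau+\phi)\sin\tau .
$$

For $j\ge1$, this function has a simple zero at $j\pi-\vartheta_j$, where

$$
\vartheta_j=\arctan(\rho/\sigma_j),\qquad \sigma_j=j\pi-\vartheta_j+\phi.\tag{11}
$$

On $|\vartheta_j|\le\frac12$ we have $|\sigma_j|\ge2.5j$, and (11) is a contraction. Thus $\vartheta_j$ is holomorphic in $(\rho,\phi)$ and is $O(1/j)$.

For real parameters these are all the positive zeros. Indeed, $x_0>0$ on $[0,1]$, and the phase $\tau+\arctan(\rho/(\tau+\phi))$ is increasing for $\tau\ge1$.

By the implicit function theorem, $\tau_1,\dots,\tau_m$ are holomorphic on $\mathcal P$ for large $N$. Uniformly on $\mathcal P$,

$$
\frac{u_j}A\to\cos\vartheta_j,\qquad
\frac{w_j}A\to\sin\vartheta_j,\qquad
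\frac{2p_j}A\to\sigma_j\cos\vartheta_j-(1-\rho)\sin\vartheta_j .\tag{12}
$$

The last limit equals $j\pi+\phi+O(1/j)$. Define

$$
F(\rho,\phi)=2\sum_{j\ge1}(1-\cos\vartheta_j).
$$

By (10), $A_{j+1}-A_j\to-\cos\vartheta_j-\cos\vartheta_{j+1}$, with $\vartheta_0=0$. Moreover, $\sqrt{E_m}-A_m-4p_m/(\pi A_m)\to0$. Hence

$$
\begin{aligned}
\lim_{N\to\infty}\big(A_m-2(N-m)\big)&=s+F+O(1/m),\\
\lim_{N\to\infty}\big(\sqrt{E_m}-2N\big)&=s+F+2\phi/\pi+O(1/m).
\end{aligned}\tag{13}
$$

*Step 2: The remaining zeros.* Take $m$ large, and then $N$ large in terms of $m$. All implied constants in this step are independent of $m$, $N$, $j$, and the point of $\mathcal P$. We prove by induction that, for $m\le j\le N$,

$$
|u_j|\le3N,\qquad Nj\le|p_j|\le4Nj.\tag{14}
$$

The case $j=m$ follows from (12). Assume (14) up to an index $j<N$. Since $p_jw_j=H+u_j^2/2$, we have $w_j=O(N/j)$. Measure time from $\tau_j$ and multiply the state by $(-1)^j$. The next arc is then

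$$
\begin{aligned}
u(\tau)&=1+(u_j-1)\cos\tau+w_j\sin\tau,\\
x(\tau)&=1-\cos\tau+p_j\sin\tau+\tfrac12(u_j-1)\tau\sin\tau+\tfrac12w_j(\sin\tau-\tau\cos\tau).
\end{aligned}\tag{15}
$$

For $\tau=\pi+\theta$ with $|\theta|\le1$,

$$
-x/p_j=\big(1+O(1/j)\big)\sin\theta+O(j^{-2}).
$$

By Rouché's theorem, there is exactly one zero $\theta_j$ in this disc. It is simple, holomorphic in the parameters, and $O(j^{-2})$. For real parameters it is the first positive zero, because $x/p_j=\sin\tau+O(\tau/j)$ on $[0,\pi-1]$.

Evaluating (15) and its derivative at this zero gives

$$
\begin{aligned}
u_{j+1}&=-1+(u_j-1)\cos\theta_j+w_j\sin\theta_j=u_j-2+O(N/j^3),\\
p_{j+1}&=p_j+\tfrac\pi2(u_j-1)+O(N/j^2).
\end{aligned}\tag{16}
$$

We sum from $m$ and use (12). For $m\le l\le j+1$, this gives

$$
u_l=2(N-l)+O(N/m^2),\qquad p_l=\tfrac\pi2\,l(2N-l)+O(Nl/m).\tag{17}
$$

The main term of $p_l$ lies between $\frac\pi2Nl$ and $\pi Nl$. For large $m$, this closes the induction.

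We now sharpen the estimates at $j=N$. By (10) and (16), $E_{j+1}-E_j=O(N/j^2)$. Therefore

$$
\sqrt{E_N}=\sqrt{E_m}+O(1/m).
$$

For $m\le j\le N/2$, (17) gives $|u_j|\ge N/2$, and so $A_j=u_j(1+O(j^{-2}))$. In this range, (10) yields $A_{j+1}-A_j=-2+O(j^{-2})$. At $j=\lfloor N/2\rfloor$ we have $A_j-u_j=O(1/N)$. From there on, the errors in the first line of (16) sum to $O(1/N)$. Hence

$$
u_N=A_m-2(N-m)+O(1/m).
$$

We insert (13), let $N\to\infty$, and then let $m\to\infty$. Uniformly on $\mathcal P$,

$$
u_N\to s+F(\rho,\phi),\qquad \sqrt{E_N}-2N\to s+F(\rho,\phi)+\frac{2\phi}\pi .\tag{18}
$$

By Cauchy's estimates, the first derivatives also converge on compact subsets of the interior.

*Step 3: Closing the orbit.* From now on the parameters are real. Let $\phi=0$ and $\rho\in[0.8,0.9]$. Then $0<F\le\sum_j(2.5j)^{-2}<\frac12$. By (18), for large $N$ there is a continuous function $s_N(\rho)=-F(\rho,0)+o(1)$ at which $u_N=0$.

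This solution has $y=w=0$ at time $0$ and $x=u=0$ at time $\tau_N$. By reversibility, $x$ is even about $0$ and odd about $\tau_N$. This proves (a), with $T_N=2\tau_N$.

By (15) and (17), the integrals of $u^2$ and of $w^2$ over the $j$-th arc, $j\ge m$, are both $2\pi(N-j)^2+O(N^2/m)$. The first $m$ arcs contribute $O(mN^2)$, and $\tau_N=\pi N+O(1)$. Thus $\langle u^2\rangle$ and $\langle w^2\rangle$ are both $(\frac23+o(1))N^2$. By (8) and (9), uniformly in $\rho$,

$$
\langle yw\rangle=N^2\big(\rho-\tfrac56+o(1)\big).
$$

The intermediate value theorem gives $\rho_N\to\frac56$ with $\langle yw\rangle=0$. This proves (b).

*Step 4: The multipliers.* Fix the energy of this orbit. On the transversal section $w=0$ through $X_N(0)$, use coordinates $(s,\phi)$. By (9), $\rho$ is then a function of $s$ alone, with $d\rho/ds=O(1/N)$. On the section $x=0$ through $X_N(\tau_N)$, use $(\sqrt{E_N},u_N)$. By (18), the derivative $\mathbf L_N$ of the transition map satisfies

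$$
\mathbf L_N\to\begin{bmatrix}1&f+2/\pi\\1&f\end{bmatrix},\qquad f=\partial_\phi F(\tfrac56,0).
$$

The limit is invertible, which also shows that the second pair is a coordinate system.

Modulo $X\mapsto-X$, time reversal acts in both coordinate systems as $\mathbf S=\operatorname{diag}(1,-1)$. The return map therefore has derivative $\mathbf S\mathbf L_N^{-1}\mathbf S\mathbf L_N$. Its determinant is one. In terms of the entries of $\mathbf L_N$, its trace is

$$
2\,\frac{L_{11}L_{22}+L_{12}L_{21}}{L_{11}L_{22}-L_{12}L_{21}}\ \longrightarrow\ -2-2\pi f .
$$

Put $d_j=\sqrt{\sigma_j^2+\rho^2}\ge2.5j$. Differentiating (11) gives $\partial_\phi\vartheta_j=-\rho/(d_j^2-\rho)$. Hence

$$
0<-f=2\sum_{j\ge1}\frac{\rho^2}{d_j(d_j^2-\rho)}<\frac2{13}\sum_{j\ge1}\frac1{j^3}<\frac15 .
$$

The limiting trace lies strictly between $-2$ and $0$, which proves (c). ∎

### C. Attracting Tumbling Motions for Slow Rotors

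*Proposition 4:* (Open sets of nonconvergent solutions) For every $k_0>0$ and every integer $\ell\ge1$, there are constants $\kappa_0,K>0$ and disjoint compact intervals $Z_1,\dots,Z_\ell\subset(0,\infty)$ with the following property.

Suppose $\mathbf J=\lambda_M\mathbf I$, $k\ge k_0$, and $\kappa<\kappa_0$. For each $i$, there is a nonempty open set of initial states with $\Psi<2$ whose solutions are regular and satisfy

$$
\Psi(t)\ge2-Kk\beta,\qquad \sqrt{k\beta}\,\|\boldsymbol\Omega(t)\|\in Z_i\qquad\text{for all }t\ge0.\tag{19}
$$

For each such choice of gains and lag, the conclusion persists for all $\mathbf J$ sufficiently close to $\lambda_M\mathbf I$.

*Proof:* *Step 1: Exact reduction.* Where $\boldsymbol\Omega\ne0$, put

$$
\nu=\tfrac12\|\boldsymbol\Omega\|,\qquad
\mathbf n=\boldsymbol\Omega/\|\boldsymbol\Omega\|,\qquad
\xi=-\mathbf q\cdot\mathbf n,\qquad
r=\sqrt{1-\eta^2-\xi^2}.
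$$

Where also $r>0$, define an orthonormal frame and components $(u,w,c)$ by

$$
\mathbf q=r\mathbf b_1-\xi\mathbf n,\qquad
\mathbf b_2=\mathbf b_1\times\mathbf n,\qquad
\mathbf a=-u\mathbf b_1-w\mathbf b_2+c\,\mathbf n .
$$

Then $\dot{\mathbf q}=\nu(\eta\mathbf n+r\mathbf b_2)$ and $\dot{\mathbf n}=-(u\mathbf b_1+w\mathbf b_2)/(2\nu)$. The $\mathbf b_2$-component of $\dot{\mathbf q}$ gives

$$
\chi:=\dot{\mathbf b}_1\cdot\mathbf b_2=\nu-\frac{\xi w}{2\nu r}.
$$

Projecting (4), with $\bar{\mathbf J}=\mathbf I$, on this frame yields the closed system

$$
\begin{aligned}
\dot\eta&=\nu\xi,\qquad \dot\xi=-\nu\eta+\frac{ru}{2\nu},\qquad \dot\nu=\frac c2,\\
\dot u&=\chi w-\gamma u+h\beta r-\frac{cu}{2\nu},\\
\dot w&=-\chi u-\gamma w+h\nu r-\frac{cw}{2\nu},\\
\dot c&=-\gamma c-2k\beta\nu-\nu|\eta|+h\beta\xi+\frac{u^2+w^2}{2\nu}.
\end{aligned}\tag{20}
$$

*Step 2: Scaling.* Let $g_1=\gamma^{-2}$ and $g_2=1/(4k\gamma^3)$. Both are bounded in terms of $k_0$. Set

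$$
x=2\nu^2\eta,\quad y=2\nu^2\xi,\quad z=2\nu\sqrt{k\beta},\quad c=g_1\kappa\,\bar c,\quad d\tau=\nu\,dt,\quad \varepsilon=g_1^2\kappa^2 .
$$

We have $\gamma/\nu=\kappa/z$, $\nu^{-2}=g_1\kappa^2/z^2$, and $\beta/\nu=g_2\kappa^3/z$. Thus (20) becomes

$$
\begin{aligned}
x'&=y+O(\kappa^3),\qquad y'=u-x+O(\kappa^3),\\
u'&=w-\kappa u/z+O(\kappa^3),\\
w'&=\operatorname{sgn}x-u-\kappa w/z+O(\kappa^3),\\
\bar c'&=\kappa\Big[-\frac{\bar c}z-\frac12+\frac{u^2+w^2-|x|}{2z^2}+O(\kappa^3)\Big],\\
z'&=\kappa\varepsilon\,\frac{\bar c}{2z}.
\end{aligned}\tag{21}
$$

On either side of $x=0$, each remainder is $\kappa^3$ times a smooth function of the state and of $(\kappa,g_1,g_2)$. This holds on compact sets with $z>0$, for small $\kappa$, and includes $g_1=0$ and $g_2=0$. On $x=0$ we have $x'=y$ exactly. Changing the sign of the quaternion sends $X$ to $-X$ and fixes $(\bar c,z)$, so we may again identify $X$ with $-X$.

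*Step 3: A periodic orbit.* Fix an orbit $X_N$ from Proposition 3, with energy $H_N$. On the section $x=0$ near $X_N(\tau_N)$, use coordinates $(\mathbf v,H,\bar c,z)$ with $\mathbf v\in\mathbb R^2$. All crossings are transversal. Hence the return map $\Pi$ along the orbit is smooth in the state and the parameters, and it has the form

$$
\begin{aligned}
\mathbf v_+&=\Pi_0(\mathbf v,H)+O(\kappa),\\
(H,\bar c,z)_+&=(H,\bar c,z)+\kappa\mathbf D_\varepsilon\mathbf G .
\end{aligned}
$$

Here $\mathbf D_\varepsilon=\operatorname{diag}(1,1,\varepsilon)$, the function $\mathbf G$ is smooth, and $\Pi_0$ is the return map of (6).

By (c), the matrix $\boldsymbol\Lambda=\partial_{\mathbf v}\Pi_0$ at $X_N$ does not have the eigenvalue 1. So $X_N$ belongs to a family of closed orbits parametrized by $H$. We translate $\mathbf v$ so that this family is $\mathbf v=0$. Let $T(H)$ be its return time, and put

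$$
\mathcal I(H)=\int_0^T(wx'+yu')\,d\tau=2T\langle yw\rangle,\qquad D(H)=\langle w^2\rangle .
$$

The classical identity $d\mathcal I/dH=T$ holds. To see this, rescale time to $[0,1]$, differentiate with respect to the energy, and integrate by parts. The boundary terms cancel because the orbits are antiperiodic, and Hamilton's equations reduce the integrand to $T$. The calculation is legitimate because $X$ is continuous and piecewise smooth, and $x,u$ are $C^1$.

Along (21), $H'=-(\kappa/z)(yw+xu-u^2)+O(\kappa^3)$. By (7) and (8), at $\kappa=0$ and $\mathbf v=0$,

$$
\mathbf G=\Big(-\frac{\mathcal I(H)}z,\ \ T\Big[-\frac{\bar c}z-\frac12+\frac{D(H)}{2z^2}\Big],\ \ \frac{T\bar c}{2z}\Big).
$$

By (b), $\mathbf G$ vanishes at $(H_N,0,z_N)$, where $z_N=\sqrt{D(H_N)}>0$. Its Jacobian there is

$$
\mathbf B=b\begin{bmatrix}-1&0&0\\ *&-1&-1\\0&\tfrac12&0\end{bmatrix},\qquad
b=\frac{T_N}{z_N},\qquad \det\mathbf B=-\frac{b^3}2 .
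$$

At $\kappa=0$, the equations $\mathbf v_+=\mathbf v$ and $\mathbf G=0$ have a block-triangular Jacobian with invertible diagonal blocks $\boldsymbol\Lambda-\mathbf I$ and $\mathbf B$. The implicit function theorem gives a fixed point of $\Pi$ within $O(\kappa)$ of $(0,H_N,0,z_N)$. This and the following estimates are uniform in the bounded parameters $g_1,g_2$.

*Step 4: Attraction.* At the fixed point,

$$
D\Pi=\begin{bmatrix}\boldsymbol\Lambda+O(\kappa)&O(\kappa)\\
\kappa\mathbf D_\varepsilon\,O(1)&\mathbf I+\kappa\mathbf D_\varepsilon(\mathbf B+O(\kappa))\end{bmatrix}.
$$

The spectrum of $\boldsymbol\Lambda$ is separated from 1. The invariant subspace of the three multipliers near 1 is therefore a graph of slope $O(\kappa)$ over the last three coordinates. On it, $D\Pi$ acts as $\mathbf I+\kappa\mathbf D_\varepsilon(\mathbf B+O(\kappa))$.

As $\kappa\to0$, we also have $\varepsilon\to0$. Two eigenvalues of $\mathbf D_\varepsilon(\mathbf B+O(\kappa))$ then tend to $-b$. The third tends to zero and is real. The determinant is $-\varepsilon(b^3/2+O(\kappa))$, so the third eigenvalue equals $-\varepsilon(b/2+o(1))$. Since $\varepsilon>0$, all three corresponding multipliers lie inside the unit circle. Their product is $1-2b\kappa+o(\kappa)$.

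The divergence of (21) is $-3\kappa/z+O(\kappa^3)$, and $x'$ is continuous at crossings. Liouville's formula gives

$$
\det D\Pi=1-3b\kappa+o(\kappa).
$$

By (c), the other two multipliers are nonreal conjugates for small $\kappa$. Their squared modulus is therefore $1-b\kappa+o(\kappa)<1$. Thus the fixed point is exponentially stable.

*Step 5: Return to the vehicle.* Choose a small closed ball about the fixed point, in an adapted norm, that $\Pi$ maps into its interior. The vehicle states whose reduced coordinates lie in this ball form a compact subset of $\{\eta=0\}$, since only the frame $(\mathbf b_1,\mathbf b_2,\mathbf n)$ remains free. The return map of (4) sends this set into its relative interior, through transversal crossings. This property survives small changes of $\mathbf J$.

Flowing the relative interior for short positive times produces an open set of states with $\Psi<2$. Along their solutions, $x$ stays bounded and $z$ stays in $[0.9z_N,1.1z_N]$. Since

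$$
\sqrt{k\beta}\,\|\boldsymbol\Omega\|=z,\qquad 2-\Psi=4k\beta\,|x|/z^2,
$$

we obtain (19).

Finally, $z_N\to\infty$ by (b). Choose $\ell$ values of $N$ for which these intervals are disjoint. Take the smallest of the resulting thresholds $\kappa_0$ and the largest of the constants $K$. ∎

### D. The Admissible Rotor Lag

*Theorem 1:* (Order-sharp lag limit) There is an absolute constant $C$ with the following property. Consider the controller (1) with $4k_\omega^2\ge\lambda_Mk_R$ and any smooth reference, and let

$$
\alpha_*=\frac{k_\omega^3}{\lambda_Mk_R^2}.
$$

- (i) If $\alpha\le4\alpha_*$, then for every inertia tensor the rotational tracking errors converge to zero exponentially from almost every initial state.
- (ii) If $\alpha\ge C\alpha_*$ and $\mathbf J=\lambda_M\mathbf I$, then there is a nonempty open set of initial states with $\Psi<2$ from which $\Psi$ and $\|\mathbf e_\omega\|$ stay bounded away from zero.

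*Proof:* The gain assumption says that $k\ge\frac12$. By (3), $k^3\beta=\alpha_*/\alpha$, and so

$$
\kappa^2=\frac{4\alpha_*}{\alpha}\Big(1+\frac{\alpha_*}{\alpha k^4}\Big)^2 .
$$

If $\alpha\le4\alpha_*$, then $\kappa>1$, and Propositions 1 and 2 give (i).

If $\alpha\ge C\alpha_*$, then $\kappa^2\le(4/C)(1+16/C)^2$ and $k\beta\le8/C$. Apply Proposition 4 with $k_0=\frac12$ and $\ell=1$. For a sufficiently large absolute constant $C$, we have $\kappa<\kappa_0$ and $Kk\beta<1$. Then (19) gives (ii). ∎

## IV. Evaluation for the Original Design

**The published gain conditions.** The rotational conditions of [1] can be met whenever $k_R>0$ and $k_\omega>\frac14$, by taking their auxiliary constant $c_2$ small. They do not involve $\alpha$. For any such gains and spherical inertia, Proposition 4 applies at all sufficiently large $\alpha$. In physical units, (19) reads

$$
2-\Psi\le K\frac{k_\omega}{\alpha k_R},\qquad
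\|\mathbf e_\omega\|=z(t)\,k_R\sqrt{\frac{\alpha}{\lambda_Mk_\omega}},\qquad z(t)\in Z_i .
$$

Slower rotors thus produce a faster spin that stays closer to 180 degrees. No condition on the gains and inertia alone can restore the guarantee for a spherical vehicle.

**The experimental parameters.** The platform of [1] has $k_R=3.07$, $k_\omega=0.315$, and $\lambda_M=0.021$ in SI units. These give $k\approx1.24$ and $4\alpha_*\approx0.63$ s, against a measured lag of $0.07$ s. Theorem 1 therefore proves almost global convergence of the law (1) at these values. The filtered and simplified implementation used in the flight tests is outside our analysis.

**A bandwidth limit.** For spherical inertia, the linearized attitude loop has natural frequency $\omega_n=\sqrt{k_R/(2\lambda_M)}$ and damping ratio $\zeta=k/\sqrt2$. Suppose $\zeta\ge1/\sqrt8$. Almost global convergence holds if $\alpha\omega_n\le8\zeta^3$ and fails if $\alpha\omega_n\ge2C\zeta^3$. With given rotors, raising the bandwidth at a fixed damping ratio eventually creates the attractors, although the linearization remains stable.

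**The role of the switch.** If $h$ is held constant along the quaternion lift, then $\mathbf e=\mathbf e_M/k_R$ never jumps, and

$$
\frac d{dt}\Big(\tfrac12\boldsymbol\Omega\cdot\bar{\mathbf J}\boldsymbol\Omega+2(1-h\eta)+\frac{\|\mathbf e\|^2}{2k\beta}\Big)
=-k\|\boldsymbol\Omega\|^2+\boldsymbol\Omega\cdot\mathbf e-\frac{\|\mathbf e\|^2}k .
$$

Then $\boldsymbol\Omega\to0$ for every lag. The limit thus comes from combining derivative compensation with memoryless switching. In particular, our example does not apply to the first preprint version of [1], which uses a smooth attitude error.

## V. Conclusion and Future Work

We determined how far the almost global guarantee for the lag-compensating controller of [1] can be extended. Under the damping assumption $4k_\omega^2\ge\lambda_Mk_R$, it holds for every inertia tensor up to a lag of $4k_\omega^3/(\lambda_Mk_R^2)$. For spherical inertia, it fails beyond a constant multiple of that value because attracting tumbling motions appear.

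Three questions remain open. Our proof gives no numerical value for $C$, so the exact threshold is unknown. The attractors are constructed only for spherical and nearly spherical inertia. Finally, the construction uses the unsaturated model of [1] and calls for large commanded moments, so the effect of rotor saturation needs a separate analysis.
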